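# A Square-Root Law for Learning under the Distributionally Robust Free Energy Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributionally robust free energy model (DR-FREE) turns a trained model into a policy and a bound $F$ on that policy's free energy. It does not say how much training is needed. Here we determine the worst-case amount, for arbitrary state spaces and arbitrary finite classes of candidate models. An agent that alternates between fitting models and running DR-FREE reaches relative accuracy $\varepsilon$ in about $\exp\sqrt{2\tau\varepsilon^{-\theta}F\ln A}$ episodes. Here $A$ is the number of actions, $\tau$ is the memory of the generative model and $\theta\le1$ is an explicit function of the ambiguity radius. The exponent is optimal, including its leading constant along a sequence of accuracies tending to zero. By contrast, every offline pipeline needs $\exp\Omega(F)$ episodes on some tasks. No rank, mixing or coverage condition is imposed on the environment.

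## Introduction

Animals acquire viable behavior from little experience, while artificial agents can need very large amounts of it. With $A$ actions and horizon $N$, finding a good policy can take about $A^N$ episodes, even when the environment belongs to a known class of models [3, 4]. Learning theory usually avoids this barrier by assuming structure in the environment [5, 6]. Free energy accounts suggest another explanation: perhaps an agent only has to find behavior that is unsurprising under its generative model, and such behavior is easier to find.

DR-FREE, introduced by Shafiei, Jesawada, Friston and Russo [1], gives this suggestion a precise form. It minimizes the worst-case free energy over all environments whose transitions lie within a Kullback–Leibler (KL) radius of a trained model. That model is learned offline. The authors leave open how to couple training with policy computation, how much this coupling would gain, and what makes a generative model good.

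We answer the first two questions and give a quantitative criterion for the third. The DR-FREE value controls the number of training episodes. In the worst case, the logarithm of this number grows as the square root of the value when learning is integrated, and at least linearly when it is offline.

## Results

**The learning problem.** The agent interacts with an unknown training environment $\bar p$ that belongs to a finite class $\mathcal M$. If it knew $\bar p$, it could run DR-FREE and obtain a value $F$. Its goal is a policy whose free energy in $\bar p$ is at most $F+\varepsilon B$, where $B$ bounds the range of the free energy.

In each episode, our learner discards the candidates that fit the data poorly. It then plays the DR-FREE policy of the remaining candidate with the smallest value. It does not need to know $F$ or $\varepsilon$. Definitions are in Methods, statements in Sec. S3 and proofs in Sec. S4.

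**Integrated learning obeys a square-root law.** Suppose the generative model forgets its starting state in $\tau$ steps. A model that only encodes a goal, as in the navigation experiments of [1], has $\tau=1$. The worst-case number $T_{\rm int}$ of episodes satisfies

$$
\ln T_{\rm int}=(1+o(1))\sqrt{2\,\tau\,\varepsilon^{-\theta}F\ln A}\qquad(F\to\infty). \tag{1}
$$

Equality holds along a geometric sequence of accuracies. For all other $\varepsilon$ it holds up to a factor depending only on the radius (Theorems 2 and 3). The upper bound is non-asymptotic. Its prefactor is polynomial in $N$, logarithmic in $|\mathcal M|$ and independent of the state space. Thus tasks with $F=O(N)$ can be learned to fixed accuracy in $\exp O(\sqrt N)$ episodes.

The reason for the square root is as follows. To hide a good outcome behind $h$ decisions, an environment must carry a record of those decisions in its state. The generative model forgets this record, so the record is charged again every $\tau$ steps. A search over $A^h$ possibilities therefore costs about $h^2\ln A/(2\tau)$ in free energy.

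**Ambiguity sets the price of accuracy.** Difficult situations may occur so rarely that they contribute little to the nominal free energy. Ambiguity limits this. For a deterministic policy, a final outcome of probability $\varepsilon$ has worst-case probability at least $\varepsilon^{\theta}$, whatever the horizon. This follows by applying Theorem 1 at every step, and the exponent is exact.

As a function of the radius $\eta$, we have $\theta(0)=1$, $\theta(0.1)\approx0.59$, $\theta(1)\approx0.22$ and $\theta(\eta)\le1/(e\eta)$. A robust value $F$ therefore implies faster learning than a nominal value of the same size.

**Offline pipelines are exponentially slower.** If the policies that collect data are fixed in advance, $\exp\Omega(F)$ episodes can be necessary (Theorem 3c). On the other hand, if the expected surprise over any $\tau$ steps is bounded from every state, the integrated learner needs only polynomially many episodes for fixed $A$ and $\tau$ (Theorem 2c). The offline lower bound holds for tasks of this kind.

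**The robustness guarantee can also be learned.** The same learner eventually plays policies whose free energy is at most $F+\varepsilon B$ in *every* environment of the ambiguity set around $\bar p$. Up to the prefactor, this takes

$$
\exp O\!\left(N\eta/\varepsilon+\sqrt{\tau(F+2)\ln A/\varepsilon}\right)
$$

episodes. Neither term can be removed (Theorems 2b and 3b). The first is the cost of observing rare events that ambiguity can amplify.

## Discussion

Equation (1) gives the DR-FREE value a second meaning, as a bound on the experience needed to acquire a behavior. It also gives a criterion for generative models. A detailed time-series model may lower $F$ but lengthen $\tau$, and the worst-case training cost depends on the product $\tau F$.

The state term of the free energy is essential. If only actions are penalized, as in maximum entropy control, the search problem above has value of order $h\ln A$ and still takes about $A^h$ episodes.

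The results have limits. They count episodes, and the search over $\mathcal M$ need not be computationally efficient. The action set is finite, the radius is constant, and the training environment must belong to $\mathcal M$. The constants in the two bounds for robust learning do not match. Learning from an environment that is only KL-close to a candidate remains open.

## Methods

**Free energy and resolution engine.** The initial state $x_0$ is fixed. The state spaces are measurable spaces that may depend on the step $k$, and there are $A\ge2$ actions. A model $p$ consists of densities $p_k(x_k\mid x_{k-1},u_k)$ for $k=1,\dots,N$. The generative model has factors $q_k(x_k\mid x_{k-1},u_k)$ and $q_k(u_k\mid x_{k-1})$. The costs $c_k(x_k,u_k)$ are non-negative. The free energy of a Markov policy $\pi$ is

$$
\mathcal F(\pi,p)=\mathbb E^{\pi,p}\sum_{k=1}^N\left[\ln\frac{\pi_k(u_k\mid x_{k-1})}{q_k(u_k\mid x_{k-1})}+S^p_k+c_k\right],\qquad S_k^p=\ln\frac{p_k(x_k\mid x_{k-1},u_k)}{q_k(x_k\mid x_{k-1},u_k)}.
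$$

We call $S_k^p$ the *surprise*. The ambiguity set $\mathcal B_\eta(p)$ contains the models $p'$ with $D_{\rm KL}(p'_k(\cdot\mid x,u)\|p_k(\cdot\mid x,u))\le\eta$ for all $k,x,u$.

For a random variable $Y$ that is bounded above under a law $P$, put

$$
\mathcal R(Y)=\sup_{D_{\rm KL}(P'\|P)\le\eta}\mathbb E_{P'}Y=\inf_{\alpha>0}\left\{\alpha\eta+\alpha\ln\mathbb E_Pe^{Y/\alpha}\right\}. \tag{2}
$$

The second equality is the standard duality for KL balls [16]. In this notation, the resolution engine of [1] sets $V_N=0$ and

$$
Q_k(x,u)=\eta+\mathcal R(S_k^p+c_k+V_k),\qquad V_{k-1}(x)=-\ln\sum_uq_k(u\mid x)e^{-Q_k(x,u)}, \tag{3}
$$

where $\mathcal R$ is taken under $p_k(\cdot\mid x,u)$. It returns the value $F(p)=V_0(x_0)$ and the policy $\pi^p_k(u\mid x)=q_k(u\mid x)e^{V_{k-1}(x)-Q_k(x,u)}$.

**The learner.** Fix a failure probability $\xi\le1/2$ and let $\beta=\ln(2N|\mathcal M|/\xi)$. Let $\ell_{t,k}(p)$ be the log-likelihood under $p$ of the step-$k$ transitions seen before episode $t$. In episode $t$, the learner:

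1. forms $\mathcal C_t=\{p\in\mathcal M:\ \ell_{t,k}(p)\ge\max_{p'\in\mathcal M}\ell_{t,k}(p')-\beta\text{ for all }k\}$;
2. chooses $p^t\in\mathcal C_t$ minimizing $F(p)$, or any candidate if $\mathcal C_t$ is empty;
3. plays $\pi^t=\pi^{p^t}$.

**The ambiguity exponent.** Let $\mathrm{kl}(b\|s)$ be the KL divergence between Bernoulli laws. Define

$$
b(s)=\max\{b\in[s,1]:\mathrm{kl}(b\|s)\le\eta\},\qquad \theta=\sup_{0<s<1}\frac{\ln b(s)}{\ln s}. \tag{4}
$$

Thus $b(s)$ is the worst-case probability of a one-step event with nominal probability $s$.

**Counting episodes.** A method collects $T$ episodes and outputs a Markov policy $\hat\pi$. It *succeeds* if, for every $\bar p\in\mathcal M$, with probability at least $2/3$,

$$
\mathcal F(\hat\pi,\bar p)\le F(\bar p)+\varepsilon B,
$$

with $B$ as in assumption A2 below. It *succeeds robustly* if this holds with the left side replaced by $\sup_{p'\in\mathcal B_\eta(\bar p)}\mathcal F(\hat\pi,p')$. It is *offline* if its data-collection policies are chosen before any data are seen. These policies may depend on $\mathcal M$ and on the history within an episode.

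Fix $A,\tau,\eta,\varepsilon$. A problem satisfying A1–A3 has *size* $F$ if $N$, $\ln|\mathcal M|$, $\Lambda$ and all the values $F(p)$ are at most $F$. Let $T_{\rm int}(F)$ be the least $T$ such that every problem of size $F$ admits a successful method. Define $T_{\rm off}(F)$ in the same way for offline methods.

# Supplementary Information

## S1 Background

We write $Y_\pm=\max(\pm Y,0)$ and $\mathrm{TV}(P,P')=\frac12\int|P-P'|$. The function $\psi(w)=w\ln w-w+1$ is convex and non-negative, and vanishes at $1$. For a density ratio $w$, we have $D_{\rm KL}(wP\|P)=\mathbb E_P\psi(w)$.

Ville's inequality states that a non-negative supermartingale starting from $M_0$ ever reaches $a$ with probability at most $M_0/a$. If $D_{\rm KL}(P'\|P)\le D$, the variational formula for the KL divergence gives, for every event $H$ and every $\lambda\ge1$,

$$
P'(H)\le D/\lambda+e^\lambda P(H). \tag{5}
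$$

We use two consequences of (3). First, $V_k\ge(N-k)\eta$, because the nominal mean of the surprise is non-negative. Second, for a policy $\pi$ and $p'\in\mathcal B_\eta(p)$, define

$$
\phi_k(x,u)=D_{\rm KL}(\pi_k(\cdot\mid x)\|q_k(\cdot\mid x))+\eta+\mathbb E_{p'_k(\cdot\mid x,u)}[S_k^p+c_k]. \tag{6}
$$

Since $D_{\rm KL}(p'_k\|q_k)=D_{\rm KL}(p_k'\|p_k)+\mathbb E_{p'_k}S_k^p$, we have $\phi_k\ge0$ and $\mathcal F(\pi,p')\le\mathbb E^{\pi,p'}\sum_k\phi_k$. For $\pi=\pi^p$, backward induction in (3) then gives

$$
\mathcal F(\pi^p,p')\le\mathbb E^{\pi^p,p'}\sum_k\phi_k\le F(p). \tag{7}
$$

## S2 Relating the Results to Other Frameworks

The recursion (3) is from [1], and ambiguity in the generative model is studied in [2]. Both works concern policy computation.

Our learner applies optimistic maximum likelihood [7] to the DR-FREE value, and Lemma 1 is the usual estimate for that method. The counting argument in Lemma 3 follows the coverability technique of Xie et al. [6]. A uniform bound on transition densities is known to give coverage [8, 9]. Truncating densities at the level permitted by the free energy gives an exponent linear in $F$, as does importance sampling [10]. The new step is Lemma 2, which trades the surprise in a time window against the age of that window. We know of no earlier bound with an exponent sublinear in the free energy for unrestricted classes.

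Existing guarantees for entropy and KL objectives use finite state spaces [12], eluder dimension [11], coverage by the data [13] or latent-state structure [14]. Robust learning from nominal interaction is known to be hard without further assumptions [15]. Our lower bounds adapt the classical tree and combination-lock examples [3, 4] and compute their robust free energy.

The functional $\mathcal R$ is the entropic value-at-risk [16], which is known to dominate $L^r$ norms up to constants [17]. Theorem 1 finds the largest $r$ for which the constant is one, so that the inequality can be iterated without loss. Power-law amplification of probabilities also appears for biased random walks [18, 19], under a different perturbation model.

## S3 Formal Statements

We make three assumptions.

- **A1.** The training environment $\bar p$ belongs to the finite class $\mathcal M$.
- **A2.** There are constants $B_k\ge1$ with $\sup\ln(1/q_k(u\mid x))+\sup(S_k^p)_++\sup c_k+\eta\le B_k$. The suprema are over states, actions and $p\in\mathcal M$. We put $B=\sum_kB_k$.
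- **A3.** There are an integer $\tau\ge1$, a constant $\Lambda\ge1$ and probability measures $\nu_k$ with the following property. For $k\ge\tau$, start from any $x_{k-\tau}$ and follow the generative transitions with uniform actions. Then the law of $x_k$ is at most $\Lambda\nu_k$.

A3 concerns only the agent's own generative model. It holds with $\tau=\Lambda=1$ when $q_k(x_k\mid x_{k-1},u_k)=q_k(x_k)$.

**Theorem 1.** *For every bounded $Y\ge0$,*

$$
\mathcal R(Y)\ge\big(\mathbb E\,Y^{1/\theta}\big)^\theta,
$$

*and no smaller exponent has this property. The supremum in (4) is attained. If $\eta>0$, then $0<\theta<1$ and $\theta\le1/(e\eta)$.*

The main result counts the episodes in which the learner misses its target, over an infinite run.

**Theorem 2.** *Assume A1–A3. Put $F=F(\bar p)$, $L=\ln(4N(F+2)/\varepsilon)$ and $P_0=\beta\Lambda A^{2\tau+1}e^{CL}$, where $C$ is an absolute constant. With probability at least $1-\xi$, the following hold for all $\varepsilon\in(0,1)$.*

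*(a) The number of episodes with $\mathcal F(\pi^t,\bar p)>F+\varepsilon B$ is at most*

$$
P_0\exp\sqrt{2\tau\varepsilon^{-\theta}(F+5L)\ln A}.
$$

*(b) If $\eta>0$, the number of episodes with $\sup_{p'\in\mathcal B_\eta(\bar p)}\mathcal F(\pi^t,p')>F+\varepsilon B$ is at most*

$$
P_0(1+1/\eta)^6\exp\left(63N\eta/\varepsilon+\sqrt{112\,\tau(F+2)\ln A/\varepsilon}\right).
$$

*(c) Suppose that under $(\pi^p,p)$, for every $p\in\mathcal M$, any $\tau$ consecutive surprises have expected sum at most $f$ from every state. Then the number in (a) is also at most $P_0e^{3f}(2eN/\varepsilon)^{\tau\ln A}$.*

A bound $m$ on the number of bad episodes gives a successful method. Take $\xi=1/6$, run $\lceil6m\rceil$ episodes and output one of the policies uniformly at random.

**Theorem 3.** *Fix $A,\tau,\eta$ and $\varepsilon\in(0,1)$. Let $s_*$ attain the supremum in (4).*

*(a) As $F\to\infty$,*

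$$
(s_*^{\theta/2}-o(1))\sqrt{2\tau\varepsilon^{-\theta}F\ln A}\ \le\ \ln T_{\rm int}(F)\ \le\ (1+o(1))\sqrt{2\tau\varepsilon^{-\theta}F\ln A}.
$$

*If $\varepsilon$ is a positive integer power of $s_*$, then (1) holds. For $\eta=0$ it holds for every $\varepsilon$.*

*(b) Let $\eta>0$ and $\varepsilon\le1/6$. There are problems of size $F$ and horizon $N\sim\sqrt{2\tau F/(3\varepsilon\ln A)}$ on which robust success needs $A^{N-O(1)}$ episodes. For every $N\ge2$, there is also a problem with two candidates, of values at most $N(\eta+\ln4A)$, on which it needs $e^{(N-1)\eta/(6\varepsilon)}/(3N)$ episodes.*

*(c) We have $\ln T_{\rm off}(F)\ge(1-o(1))F\ln A/(\eta+\ln2A)$. The examples satisfy A3 with $\tau=\Lambda=1$, and the hypothesis of Theorem 2c with $f=\ln2$.*

## S4 Proofs of the Statements

### S4.1 The ambiguity exponent

**Proof of Theorem 1.** For $\eta=0$ we have $b(s)=s$ and $\theta=1$, and the claims are immediate. Let $\eta>0$.

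The function $b$ is continuous, exceeds $s$, and tends to $0$ as $s\to0$. It equals $1$ for $s\ge e^{-\eta}$. For smaller $s$ we have $\eta=\mathrm{kl}(b\|s)\le b\ln(1/s)$, so

$$
\frac{\ln b}{\ln s}\le\frac{b\ln(1/b)}{\eta}\le\frac1{e\eta}.
$$

The ratio therefore vanishes at both ends of $(0,1)$, and its maximum is attained and lies in $(0,1)$. The indicator of an event of probability $s_*$ shows that no smaller exponent works.

Put $r=1/\theta$. By (2) and scaling, it suffices to prove $\|W\|_r\le\eta+\ln m$ for bounded $W\ge0$, where $m=\mathbb Ee^W$.

The function $g(v)=(\ln v)^r$ is convex on $[1,e^{r-1}]$ and concave afterwards. Let $v_0\ge e^{r-1}$ maximize $g(v)/(v-1)$. Replacing $g$ on $[1,v_0]$ by its chord gives a concave majorant $\hat g$. Jensen's inequality yields $\mathbb EW^r\le\hat g(m)$.

If $m\ge v_0$, this says $\|W\|_r\le\ln m$. Otherwise $\hat g(m)=sz^r$, where $z=\ln v_0$ and $s=(m-1)/(v_0-1)$. Let $W'$ equal $z$ with probability $s$ and $0$ otherwise. Then $\mathbb Ee^{W'}=m$, and

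$$
\|W\|_r\le zs^\theta\le z\,b(s)=\mathcal R(W')\le\eta+\ln m.\qquad\blacksquare
$$

### S4.2 Instrumental results

Write $e^t_k(x,u)=\mathrm{TV}(p^t_k(\cdot\mid x,u),\bar p_k(\cdot\mid x,u))$.

**Lemma 1.** *With probability at least $1-\xi$, for all $t$ and $k$,*

$$
F(p^t)\le F(\bar p),\qquad\sum_{i<t}\mathbb E^{\pi^i,\bar p}\big[e_k^t(x_{k-1},u_k)^2\big]\le3\beta.
$$

**Proof.** Fix $p$ and $k$. Put $Z_t=\ell_{t,k}(p)-\ell_{t,k}(\bar p)$ and $U_t=\sum_{i<t}\mathbb E^{\pi^i,\bar p}\mathrm{TV}(p_k,\bar p_k)^2$. The process $e^{Z_t}$ is a supermartingale. So is $e^{(Z_t+U_t)/2}$, because $\int\sqrt{p_k\bar p_k}\le1-\mathrm{TV}(p_k,\bar p_k)^2/2$.

By Ville's inequality, with probability at least $1-\xi$, all $2N|\mathcal M|$ such processes stay below $e^\beta$. The first family gives $\bar p\in\mathcal C_t$, and hence $F(p^t)\le F(\bar p)$. For $p\in\mathcal C_t$ we have $Z_t\ge-\beta$, so the second family gives $U_t\le3\beta$. $\blacksquare$

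The upper bounds are proved on this event.

Fix thresholds $a_1,\dots,a_J\ge0$. For a model $p$, a path has an *alarm at time $k$* if $k\ge J\tau$ and

$$
\sum_{k-j\tau<i\le k-(j-1)\tau}S_i^p>a_j\qquad\text{for every }j=1,\dots,J.
$$

Let $\omega_t$ be the probability of some alarm for $p^t$ under $(\pi^t,p^t)$.

Couple the paths of $(\pi^t,p^t)$ and $(\pi^t,\bar p)$ step by step. Until they separate, they use the same actions and move together according to the sub-probability kernel $\min(p^t_k,\bar p_k)$. Let $G_k$ be the event that they are together through time $k-1$ and there is no alarm for $p^t$ at time $k-1$. Let $d_k^t$ be the sub-probability law of $(x_{k-1},u_k)$ on $G_k$. Put

$$
\Delta_t=\sum_k\int e_k^t\,\mathrm dd_k^t.
$$

This is the probability that the paths separate with no alarm at the preceding time. Consequently,

$$
\Pr(G_k^c)\le\omega_t+\Delta_t. \tag{8}
$$

**Lemma 2.** *There are probability measures $\mu_k$, independent of $t$, such that*

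$$
d_k^t\le\Gamma\mu_k,\qquad\Gamma=A\Lambda\sum_{j=1}^JA^{j\tau}e^{a_j}.
$$

**Proof.** Every action probability is at most $A$ times the uniform one. If $k-1<J\tau$, then $d_k^t$ is at most $A^k\le\Gamma$ times the law of $(x_{k-1},u_k)$ under $\bar p$ and uniform actions.

Otherwise, the absence of an alarm means that some window $j$ has total surprise at most $a_j$. Let $n=k-1-(j-1)\tau$ be the end of that window. On such paths,

$$
\prod_{n-\tau<i\le n}\min(p^t_i,\bar p_i)\le\prod_{n-\tau<i\le n}p_i^t\le e^{a_j}\prod_{n-\tau<i\le n}q_i(x_i\mid x_{i-1},u_i).
$$

By A3, their contribution to the law of $x_n$ is at most $A^\tau e^{a_j}\Lambda\nu_n$. After time $n$, bound the kernel by $\bar p$ instead.

The contribution to $d_k^t$ is then at most $\Lambda A^{j\tau+1}e^{a_j}\mu_{k,j}$. Here $\mu_{k,j}$ is the law of $(x_{k-1},u_k)$ obtained from $x_n\sim\nu_n$ under $\bar p$ and uniform actions. It does not depend on $t$. Sum over $j$ and normalize. $\blacksquare$

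Given a budget $\sigma>0$, we use the thresholds

$$
J=\left\lceil\sqrt{2\sigma/(\tau\ln A)}\right\rceil+1,\qquad a_j=(J-j)\tau\ln A. \tag{9}
$$

Their sum is at least $\sigma$. An alarm therefore implies that the surprise over some time interval exceeds $\sigma$. All terms of $\Gamma$ are equal, and

$$
\Gamma\le J\Lambda A^{2\tau+1}\exp\sqrt{2\tau\sigma\ln A}. \tag{10}
$$

**Lemma 3.** *For $0<\delta\le1$, at most $26\beta\Gamma N^4/\delta^3$ episodes have $\Delta_t>\delta$.*

**Proof.** Fix $k$. Let $g_t\in[0,1]$ be the density of $d_k^t$ with respect to $\Gamma\mu_k$. Put $K=12\beta N^2/\delta^2$ and $O_t=\{\sum_{i<t}g_i\ge K\}$.

On $O_t$ we have $d_k^t\le K^{-1}\sum_{i<t}d_k^i$. Each $d_k^i$ is dominated by the law of the data in episode $i$. Lemma 1 and Cauchy–Schwarz give

$$
\int_{O_t}e_k^t\,\mathrm dd_k^t\le\sqrt{3\beta/K}=\delta/(2N).
$$

Hence $\int e_k^t\,\mathrm dd_k^t>\delta/N$ forces $d_k^t(O_t^c)>\delta/(2N)$.

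Pointwise, $\sum_tg_t\mathbf 1_{O_t^c}\le K+1$. Thus $\sum_td_k^t(O_t^c)\le(K+1)\Gamma$, and there are at most $2N(K+1)\Gamma/\delta$ such episodes. Sum over $k$. $\blacksquare$

The next result bounds the probability of an alarm in terms of the DR-FREE value.

**Lemma 4.** *Let $F(p)\le F$, and let $Z$ be the largest sum of $S_i^p$ over a time interval. For $z,\sigma>0$,*

$$
\Pr{}^{\pi^p,p}(Z>\sigma)\le2e^{-z}+\left(\frac{F+2z+\ln N+1}{\sigma}\right)^{1/\theta}. \tag{11}
$$

*For every $p''\in\mathcal B_\eta(p)$,*

$$
\Pr{}^{\pi^p,p''}(Z>\sigma)\le8(F+2)/\sigma. \tag{12}
$$

**Proof.** We first show that

$$
\mathcal R(Y_+)\le\mathcal R(Y)+\mathbb EY_-. \tag{13}
$$

Take a feasible density ratio $w$. Let $w_1=\min(w,1)$ on $\{Y<0\}$ and $w_1=w$ elsewhere. Choose $\lambda\in[0,1]$ so that $\tilde w=w_1+\lambda(1-w_1)_+$ has mean one. Every value has moved towards $1$, so $\psi(\tilde w)\le\psi(w)$ and $\tilde w$ is feasible. Moreover, $\tilde w\ge w$ on $\{Y\ge0\}$ and $\tilde w\le1$ on $\{Y<0\}$. Hence $\mathbb EwY_+\le\mathbb E\tilde wY+\mathbb EY_-$, which proves (13).

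Now run $(\pi^p,p)$. Put $R_k=\sum_{i\le k}\ln(\pi^p_i/q_i)(u_i\mid x_{i-1})$ and $W_k=\sum_{i\le k}S_i^p$. Both $e^{-R_k}$ and $e^{-W_k}$ are supermartingales. The event $H$ that $R$ and $W$ never fall below $-z$ therefore has probability at least $1-2e^{-z}$. Define

$$
Y_k=2z+\ln N+\frac{N-k}{N}+R_k+W_k+V_k(x_k).
$$

Let $H_k$ be the event that $R_i\ge-z$ for $i\le k$ and $W_i\ge-z$ for $i<k$. Condition on the history through $u_k$, and suppose $H_k$ holds. Then $Y_k\ge\ln N+S_k^p$, so

$$
\mathbb E(Y_k)_-\le\mathbb Ee^{-Y_k}\le1/N.
$$

The form of $\pi^p$ gives $R_k-R_{k-1}=V_{k-1}-Q_k$. By (3), it follows that $\mathcal R(Y_k)\le Y_{k-1}-1/N$. Inequality (13) now gives $\mathcal R((Y_k)_+)\le Y_{k-1}$.

By Theorem 1, $\mathbf 1_{H_k}(Y_k)_+^{1/\theta}$ is a supermartingale. On $H$, every interval sum satisfies $W_k-W_j\le W_k+z\le Y_k$. Ville's inequality proves (11).

For (12), run $(\pi^p,p'')$ and write $S^p_i=\ln(p_i''/q_i)-\ln(p_i''/p_i)$. Let $M$ be the partial-sum process of either term. Then $M$ is a submartingale and $e^{-M}$ is a supermartingale. Also $\mathbb EM_N\le F$, by (7) for the first term and by $N\eta\le F$ for the second.

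Doob's and Ville's inequalities give $\Pr(\max M>y)\le(F+1)/y$ and $\Pr(\min M<-y)\le1/y$. If $Z>\sigma$, one of these four events occurs with $y=\sigma/4$. $\blacksquare$

### S4.3 The upper bounds

**Proof of Theorem 2a and 2c.** We first compare one-step free energies. Let $P,\bar P$ be two candidate transitions, and let $q$ be the generative transition. Let $\bar S\ge0$ bound their surprises as in A2.

For $v^2\le e^{\bar S}$, the derivative of $v^2\ln v^2$ has absolute value at most $2(\bar S+1)v+2$. Apply this between $\sqrt{P/q}$ and $\sqrt{\bar P/q}$, and use Cauchy–Schwarz:

$$
|D_{\rm KL}(P\|q)-D_{\rm KL}(\bar P\|q)|\le(4\bar S+6)\big\|\sqrt P-\sqrt{\bar P}\big\|_2\le(4\bar S+6)\sqrt{2\,\mathrm{TV}(P,\bar P)}.
$$

The stage free energy at $(x,u)$ is the sum of the action divergence at $x$, the transition divergence and the expected cost. It lies in $[0,B_k]$. Under $p^t$ and $\bar p$, its values differ by at most $15B_k\sqrt{e_k^t}$. Use this bound on $G_k$ and the bound $B_k$ on its complement. With (7), (8) and Lemma 1, we obtain

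$$
\mathcal F(\pi^t,\bar p)\le F+B\big(\omega_t+16\sqrt{\Delta_t}\big). \tag{14}
$$

For (a), take $\kappa=1/(F+2)$ and $z=\ln(4/(\kappa\varepsilon))$. Use the thresholds (9) with $\sigma=\varepsilon^{-\theta}(F+5L)$. Since $z+\ln N=L\ge2$,

$$
(1-\kappa)^{-\theta}(F+2z+\ln N+1)\le F+5L.
$$

Thus (11) gives $\omega_t\le\kappa\varepsilon/2+(1-\kappa)\varepsilon$. By (14), a bad episode has $\Delta_t>(\kappa\varepsilon/32)^2$. Lemma 3 and (10) give the claim, with $J$ absorbed in $e^{CL}$.

For (c), take $J=\lceil\ln(2N/\varepsilon)\rceil$ and $a_j=e(f+1)$. Given the past, a window sum $W$ satisfies $\mathbb EW_+\le f+\mathbb Ee^{-W}\le f+1$. It exceeds its threshold with conditional probability at most $1/e$. Hence $\omega_t\le Ne^{-J}\le\varepsilon/2$. Apply (14) and Lemmas 2 and 3 with $\delta=(\varepsilon/32)^2$. $\blacksquare$

**Proof of Theorem 2b.** Set

$$
\epsilon_0=\frac\varepsilon7,\qquad\lambda=1+\frac{N\eta}{\epsilon_0},\qquad\gamma=\frac{\epsilon_0\min(\eta,1)e^{-\lambda}}{10N},\qquad\kappa=\frac{6\gamma}\eta,\qquad\delta=\frac{\epsilon_0\gamma^2e^{-\lambda}}2.
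$$

Use (9) with $\sigma=8(F+2)/\epsilon_0$. By Lemma 3 and (10), the stated bound covers all episodes with $\Delta_t>\delta$.

Fix any other episode. Write $p=p^t$ and $\pi=\pi^t$, and let $p'\in\mathcal B_\eta(\bar p)$. We construct a similar environment $p''\in\mathcal B_\eta(p)$.

*One step.* Call $(k,x,u)$ *accurate* if $e_k^t(x,u)\le\gamma^2$. At other triples set $p''=p$. At an accurate triple, write $P,\bar P,P'$ for the three transition densities, and let $E=\{|P-\bar P|\le\gamma\bar P\}$. Then $\bar P(E^c)\le2\gamma$ and $P(E^c)\le3\gamma$. By (5),

$$
\kappa+P'(E^c)+2\gamma\le\kappa+\eta/\lambda+2\gamma e^\lambda+2\gamma\le2\epsilon_0/N. \tag{15}
$$

Define

$$
P''=(1-\kappa)P'\mathbf 1_E+mP,\qquad m=1-(1-\kappa)P'(E)\ge\kappa.
$$

Put $v=P'\mathbf 1_E/P$ and $w=P''/P=(1-\kappa)v+m$. Convexity gives

$$
\psi(w)\le\psi((1-\kappa)v+\kappa)+(m-\kappa)\ln w\le(1-\kappa)\psi(v)+(m-\kappa)\ln w.
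$$

Jensen's inequality gives $\mathbb E_P\ln w\le0$. Since $\ln(\bar P/P)\le2\gamma$ on $E$,

$$
\mathbb E_P\psi(v)\le\int_E\psi(P'/\bar P)\,\bar P+2\gamma+\gamma+P(E^c)\le\eta+6\gamma.
$$

Thus $D_{\rm KL}(P''\|P)\le(1-\kappa)(\eta+6\gamma)\le\eta$, as required.

Next, $\mathbb E_P[S_k^p+c_k]\ge0$, and $S_k^{\bar p}\le S_k^p+2\gamma$ on $E$. With A2 and (15), this gives

$$
\mathbb E_{P'}[S_k^{\bar p}+c_k]\le\mathbb E_{P''}[S_k^p+c_k]+2\epsilon_0B_k/N. \tag{16}
$$

*The whole path.* Couple $(\pi,p')$ and $(\pi,p'')$ through the common kernel $(1-\kappa)P'\mathbf 1_E$. Declare a failure when the paths leave this kernel or reach an inaccurate triple. By (15), leaving the kernel has total probability at most $2\epsilon_0$. By (12), an alarm for $p$ on the second path has probability at most $\epsilon_0$.

In any remaining failure, the first path belongs to the following event $H$. For some $k$, all earlier transitions lie in their sets $E$, there is no alarm at time $k-1$, and the triple at step $k$ is inaccurate.

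On $E$ we have $\bar P\le\min(P,\bar P)/(1-\gamma)$. Therefore

$$
\Pr{}^{\pi,\bar p}(H)\le(1-\gamma)^{-N}\Delta_t/\gamma^2\le\epsilon_0e^{-\lambda}.
$$

The KL divergence of the path law of $(\pi,p')$ from that of $(\pi,\bar p)$ is at most $N\eta$. So (5) gives $\Pr^{\pi,p'}(H)\le2\epsilon_0$. The total probability of failure is at most $5\epsilon_0$.

Let $\phi'_k$ be the function (6) for $p'\in\mathcal B_\eta(\bar p)$, and $\phi''_k$ the one for $p''\in\mathcal B_\eta(p)$. Both lie in $[0,B_k]$. By (16) and (7),

$$
\mathcal F(\pi,p')\le\mathbb E^{\pi,p'}\sum_k\phi_k'\le\mathbb E^{\pi,p''}\sum_k\phi_k''+7\epsilon_0B\le F+\varepsilon B.\qquad\blacksquare
$$

### S4.4 The lower bounds

In all examples the action prior is uniform, and the only cost is a penalty $B_0$ at the final step.

**A lock.** Fix an integer $j\ge0$ and $s\in(0,1)$. The candidates are indexed by a secret word of $h$ actions, and $N=j+h+1$. The state consists of a binary flag, initially $1$, and a register, initially empty. An episode has three phases.

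1. In each of the first $j$ steps, a flag equal to $1$ stays at $1$ with probability $s$. A flag equal to $0$ stays at $0$ for the whole episode.
2. The register then grows by one cell in each of $h$ steps, and the flag is unchanged. If the flag is $1$, the old cells are copied and the new cell records the action. If the flag is $0$, the register follows the generative model.
3. The last step erases the register. The flag stays at $1$ exactly when it was $1$ and the register differed from the secret. A final flag of $1$ costs $B_0$.

The generative model draws the flag uniformly at every step. At step $i$ of the second phase, it redraws uniformly the cells whose indices are congruent to $i$ modulo $\tau$, including the new cell. It copies the other cells. Every cell is redrawn within $\tau$ steps, so A3 holds with $\Lambda=1$.

The flag contributes at most $\ln2$ to each surprise. The register contributes $\lceil i/\tau\rceil\ln A$ when the flag is $1$, and nothing otherwise. In (3), use $V_{k-1}\le\ln A+Q_k$ for the actions that spell the secret. Each step of the first phase multiplies the bound on the remaining register surprise by $b(s)$. Thus every candidate has value at most

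$$
N(\eta+\ln2A)+b(s)^j\left(\frac{h^2}{2\tau}+2h\right)\ln A.
$$

Choose the largest $h$ for which this is at most $F$. For large $F$ the problem has size $F$, we may take $B=B_0+O(F)$, and

$$
h\ln A\sim\sqrt{2\tau F\ln A/b(s)^j}. \tag{17}
$$

Suppose the output policy is evaluated in an environment where the flag survives the first phase with probability $v>\varepsilon$. If the policy then spells the secret with probability $w$, its free energy is at least $B_0v(1-w)$. Take $B_0$ to be a sufficiently large constant multiple of $F$. Success then requires $w\ge w_0=(1-\varepsilon/v)/2$.

Draw the secret uniformly, and compare the run of the method with its run when no word opens the lock. The two runs agree until the secret is spelled with the flag at $1$. The second run tries at most $T$ words, and its output gives probability at least $w_0$ to at most $1/w_0$ words. The success probability is therefore at most $(T+1/w_0)A^{-h}$. Hence

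$$
T\ge\tfrac23A^h-1/w_0. \tag{18}
$$

**Proof of Theorem 3a.** The upper bound follows from Theorem 2a. For the lower bound, take $s=s_*$ and the largest $j$ with $v=s_*^j>\varepsilon$. Then $b(s_*)^j=s_*^{\theta j}\le(\varepsilon/s_*)^\theta$. Apply (17) and (18).

If $\varepsilon=s_*^j$, use that $j$ and any $s>s_*$. After taking $F\to\infty$, let $s\downarrow s_*$, so that $b(s)^j\to\varepsilon^\theta$. This proves (1). For $\eta=0$, every $s$ attains the supremum in (4). $\blacksquare$

**Proof of Theorem 3b.** For the first claim, take $j=1$ and choose $s$ with $b(s)=3\varepsilon$. The ambiguity set contains an environment with $v=3\varepsilon$. Apply (17) and (18).

For the second, use four states, *wait*, *trap*, *safe* and *dead*, with a uniform generative model. The agent starts in *wait* and moves from there to *trap* with probability $s$ per step. From *trap*, a secret action leads to *safe* and every other action leads to *dead*. Both are absorbing, and ending in *dead* costs $B_0$. The two candidates have different secret actions. Their values are at most $N(\eta+\ln4A)$.

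Choose $s$ so that $1-(1-b(s))^{N-1}=3\varepsilon$. Then $b(s)\le6\varepsilon/(N-1)$. Since $\eta\le b(s)\ln(1/s)$, we get $s\le e^{-(N-1)\eta/(6\varepsilon)}$.

For any policy, the worst-case probabilities of death under the two secrets sum to at least $3\varepsilon$. For large $B_0$, no policy meets the robust target for both. The two data laws agree unless *trap* is visited, which has probability at most $TNs$. Success therefore requires $TNs\ge1/3$. $\blacksquare$

**Proof of Theorem 3c.** The state is a single flag, initially $1$, with a uniform generative model. The secret is a word of $N$ actions. The flag stays at $1$ as long as the actions match the secret. A final flag of $0$ costs $B_0$. Every surprise equals $\ln2$, so the values are at most $N(\eta+\ln2A)$. Take $N=\lfloor F/(\eta+\ln2A)\rfloor$.

For large $B_0$, success requires spelling the secret with probability at least $(1-\varepsilon)/2$. Fix $m$ with $A^{-m}\le(1-\varepsilon)/6$, and draw the secret uniformly.

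Each offline episode matches the first $N-m$ symbols with probability $A^{m-N}$. If no episode does, the last $m$ symbols remain uniform given the data. The output then spells the secret with mean probability at most $A^{-m}$. By Markov's inequality, it succeeds with conditional probability at most $1/3$. Hence $2/3\le TA^{m-N}+1/3$, that is, $T\ge A^{N-m}/3$. $\blacksquare$
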